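# ON THE CONSISTENCY OF LEAST SQUARES LEARNING IN NETS BASED ON ORTHOGONAL EXPANSIONS

Claude

*Autonomous unpublished manuscript*

*Keywords and phrases:* orthogonal series, least squares, random design, conditional mean square error, Gram matrix, elementary proof

## 1. INTRODUCTION

Rafajłowicz and Pawlak [13] recover a square integrable function from $n$ noisy values at independent, uniformly distributed points. They fit, by least squares, $N$ terms of a complete and uniformly bounded orthonormal system. Their main result (Theorem 2 in [13]) asserts consistency when

$$N\to\infty,\qquad (N^2/n)\log\log n\to0. \tag{1}$$

Its proof adapts the fixed design analysis of [12] and applies the law of the iterated logarithm to the entries of the empirical Gram matrix.

The difficulty is to keep the smallest eigenvalue of that matrix away from zero, with probability one, while its size grows. Later work offers three main approaches.

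A) *Estimates of single entries.* Second moments give convergence in probability only (Newey [10]). Gröchenig, Pötscher and Rauhut [4, Theorem 3.1] pass to absolute row sums and apply Bernstein's inequality to each entry. Their failure probability has the form $CN^2e^{-cn/N^2}$, which need not be small under (1).

B) *Covering of the unit sphere* (see [16]). This reaches the range (1). It needs a volume bound for a covering, a passage from the covering to the sphere, and a scalar deviation inequality.

C) *Matrix Chernoff bounds.* For bounded systems these allow $N$ of order $n/\log n$ (Cohen, Davenport and Leviatan [2]). The bounds used in [2] rest on the Golden–Thompson inequality [1] or Lieb's concavity theorem [15].

Related consistency results for trigonometric and Legendre fits are given in [11].

Our aim is a short proof that needs neither coverings nor matrix concentration. The closest earlier argument is that of [4], and we start from the same row sums. We do not, however, split a row into its entries. Once the signs are fixed, the whole row sum is a single scalar average with variance $O(N/n)$, and there are only $2^N$ choices of signs. This observation also removes the factor $\log\log n$ from (1).

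One point in the statement needs care. The proof in [13] takes expectations conditionally on the inputs and argues with probability one, while the printed theorem has a plain $E$. We prove the conditional, almost sure assertion for every system admitted in [13]. **If $E$ also averages over the inputs, the printed theorem is false.** We give a counterexample, and we show that this second reading does hold for the trigonometric system.

Section 2 lists the assumptions and Section 3 describes the net. Section 4 contains the entire proof. Section 5, on which that proof does not depend, treats the averaged error and larger nets.

## 2. REQUIREMENTS

The learning sequence is

$$y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $m\in L_2(\mathcal X)$ and $\mathcal X=[-1,1]^s$. The setting is that of [13].

**R1) Inputs.** The points $x_1,x_2,\dots$ are independent and uniform on $\mathcal X$. We write

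$$\|f\|^2=2^{-s}\int_{\mathcal X}f^2(x)\,dx,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf^2(x_i),$$

and $|\cdot|$ denotes the Euclidean norm.

**R2) Errors.** The $\varepsilon_i$ are uncorrelated, with $E\varepsilon_i=0$ and $E\varepsilon_i^2\le V<\infty$. The sequence $\{\varepsilon_i\}$ is independent of $\{x_i\}$.

**R3) Orthogonal system.** The system $\{\phi^{(j)}\}$ is orthonormal and complete with respect to the uniform distribution on $[-1,1]$.

**R4) Common bound.** $|\phi^{(j)}(t)|\le B$ for all $j$ and $t$.

## 3. NET STRUCTURE AND LEARNING ALGORITHM

Let $v(x)=(v_1(x),\dots,v_N(x))^T$ list the $N=l^s$ products $\phi^{(j_1)}(x^{(1)})\cdots\phi^{(j_s)}(x^{(s)})$ with $j_1,\dots,j_s\le l$. These products are orthonormal. Their spans $H_N$ increase with $N$ and have a dense union in $L_2(\mathcal X)$. The net size $N=N(n)$ is nonrandom.

Algorithm B) of [13] returns $\tilde m=\tilde a^Tv$, where $\tilde a$ minimizes $\sum_i(y_i-a^Tv(x_i))^2$. If the minimizer is not unique, any measurable choice will do. Let $\lambda$ be the smallest eigenvalue of

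$$G=\frac1n\sum_{i=1}^nv(x_i)v^T(x_i).$$

For $f=a^Tv$ we have $\|f\|^2=|a|^2$ and $\|f\|_n^2=a^TGa$. Therefore

$$\lambda\|f\|^2\le\|f\|_n^2,\qquad f\in H_N. \tag{2}$$

The conditional mean integrated square error is

$$R_n=E\big(\|m-\tilde m\|^2\mid x_1,\dots,x_n\big).$$

## 4. CONSISTENCY OF ALGORITHM B)

**Theorem 1** *Assume R1)–R4), and let*

$$N(n)\to\infty,\qquad N^2(n)/n\to0, \tag{3}$$

*as is the case under (1). Then, for every $m\in L_2(\mathcal X)$, $R_n\to0$ with probability one.*

**Proof.** *Step 1) The smallest eigenvalue.* Put $K=B^{2s}N$. Scale an eigenvector $a$ belonging to $\lambda$ so that $a_k=1=\max_j|a_j|$ for some $k$. Row $k$ of the equation $(I-G)a=(1-\lambda)a$ gives

$$1-\lambda=\sum_j(\delta_{kj}-G_{kj})a_j\le\max_{\sigma\in\{-1,1\}^N}\sum_j(\delta_{kj}-G_{kj})\sigma_j .$$

For fixed $k$ and $\sigma$, the last sum equals $n^{-1}\sum_i(EZ_i-Z_i)$, where the variables $Z_i=v_k(x_i)\,\sigma^Tv(x_i)$ are independent. Since $|v_j|\le B^s$ and the $v_j$ are orthonormal,

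$$|Z_i|\le K,\qquad EZ_i^2\le B^{2s}|\sigma|^2=K.$$

Take $t=1/(4K)$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives $Ee^{-tZ_i}\le\exp(-tEZ_i+t^2K)$. By Markov's inequality,

$$P\Big(\sum_i(EZ_i-Z_i)\ge n/2\Big)\le e^{-nt/2+nt^2K}=e^{-n/(16K)}.$$

Summing over the pairs $(k,\sigma)$, we obtain

$$P(\lambda\le1/2)\le N2^Ne^{-n/(16K)}. \tag{4}$$

As $N=o(\sqrt n)$, the right side is eventually below $e^{-\sqrt n}$. By the Borel–Cantelli lemma, with probability one $\lambda>1/2$ for all large $n$.

*Step 2) The error.* Condition on inputs for which $\lambda>0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the $N$-dimensional space $\{(f(x_i))_i:f\in H_N\}$. Take $g\in H_N$ and put $r=(m(x_i)-g(x_i))_i$. The values of $\tilde m-g$ at the inputs form the vector $\Pi(r+\varepsilon)$, whose mean square length is

$$|\Pi r|^2+\sum_i\Pi_{ii}E\varepsilon_i^2\le|r|^2+VN.$$

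Now use $\|m-\tilde m\|^2\le2\|m-g\|^2+2\|\tilde m-g\|^2$ and (2):

$$R_n\le2\|m-g\|^2+\frac2\lambda\Big(\|m-g\|_n^2+\frac{VN}n\Big). \tag{5}$$

A fixed $g\in\bigcup_NH_N$ lies in $H_{N(n)}$ for all large $n$, and $\|m-g\|_n^2\to\|m-g\|^2$ by the strong law of large numbers. Hence $\limsup R_n\le6\|m-g\|^2$ with probability one. Letting $g$ run through a sequence converging to $m$ completes the proof. ∎

**Remark.** The first inequality of Step 1 is Gershgorin's, and the exponential estimate is the classical one of Bernstein. Scalar averages like those of Step 1 also occur in sparse recovery [6]. Step 2 is the usual bias and variance calculation (compare [5, Chapter 11]). The saving over [4] comes from taking the union bound over signs instead of entries.

**Remark.** For $\delta>0$ we have $P(\|m-\tilde m\|^2>\delta)\le E\min(1,R_n/\delta)$. So Theorem 1 also gives $\|m-\tilde m\|\to0$ in probability, without conditioning.

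## 5. THE AVERAGED ERROR AND THE CHOICE OF THE NET

**A counterexample.** Nearly singular designs are a known obstacle to finite expected risk (see Mourtada [9]). Requirements R1)–R4) do not exclude this obstacle.

**Proposition 1** *Let $s=1$, and assume R1) and R2) with $E\varepsilon_i^2=1$. There is a system satisfying R3) and R4) such that, for all $n\ge N\ge1$ and every $m\in L_2(\mathcal X)$, the estimate $\tilde m$ is unique with probability one and $E\|m-\tilde m\|^2=\infty$.*

**Proof.** Let $w(x)=ce^{-1/|x|}$, $w(0)=0$, with $c>0$ chosen so that $\|w\|=1$. Put $F(x)=\frac12\int_{-1}^xw^2$. Since $w>0$ almost everywhere, the substitution $u=F(x)$ shows that $h\mapsto w\cdot(h\circ F)$ is an isometry of $L_2(0,1)$ onto $(L_2(\mathcal X),\|\cdot\|)$. The image of the cosine basis,

$$\phi^{(1)}=w,\qquad \phi^{(j)}=\sqrt2\,w\cos\big((j-1)\pi F\big),\quad j\ge2,$$

is therefore complete and orthonormal. It is bounded by $\sqrt2c$.

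A nonzero element of $H_N$ is $w$ times a polynomial of degree less than $N$ in the strictly monotone function $\cos\pi F$. It has at most $N-1$ zeros other than $0$, so $G$ is invertible with probability one.

The error $R_n$ is at least the conditional variance of $\tilde a_1$. Thus

$$R_n\ge\frac{(G^{-1})_{11}}n\ge\frac1{nG_{11}}=\frac1{\sum_iw^2(x_i)}.$$

For $0<\delta<1$, all inputs fall in $[-\delta,\delta]$ with probability $\delta^n$. Hence $ER_n\ge\delta^ne^{2/\delta}/(nc^2)$, which tends to infinity as $\delta\to0$. ∎

**A safeguard.** Following an idea of Cohen and Migliorati [3], put $\bar m=\tilde m$ if $\lambda>1/2$ and $\bar m=0$ otherwise. Let $d_N$ be the distance from $m$ to $H_N$. Taking for $g$ in (5) the projection of $m$ onto $H_N$ gives

$$E\|m-\bar m\|^2\le6d_N^2+4VN/n+\|m\|^2P(\lambda\le1/2).$$

Under the assumptions of Theorem 1 this tends to zero, and with probability one $\bar m=\tilde m$ for all large $n$.

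**Trigonometric nets.** For the system $1,\sqrt2\cos\pi t,\sqrt2\sin\pi t,\sqrt2\cos2\pi t,\dots$ no safeguard is needed. We bound negative moments of $\lambda$, as is done in [9] and, for algebraic polynomials of fixed degree, in [14]. The idea of averaging over directions near an eigenvector is also used in [9].

**Proposition 2** *Assume R1), R2) and (3). For the trigonometric system, every $m\in L_2(\mathcal X)$ and all large $n$,*

$$E\|m-\tilde m\|^2\le8d_N^2+6VN/n,$$

*and the right side tends to zero.*

**Proof.** Put $q=1/(2l)$, and let $z$ be uniform on the unit circle. Consider a nonzero polynomial $Q(z)=b\prod_j(z-\tau_j\omega_j)$ of degree at most $l$, where $\tau_j\ge0$ and $|\omega_j|=1$. Each coefficient $c$ of $Q$ satisfies $|c|\le|b|\prod_j(1+\tau_j)$. Also

$$|z-\tau\omega|^2=(1-\tau)^2+\tau|z-\omega|^2\ge(1+\tau)^2|z-\omega|^2/4.$$

So $|c/Q(z)|\le\prod_j(2/|z-\omega_j|)$. We have $E(2/|z-1|)^{1/2}=\int_0^1\sin(\pi t/2)^{-1/2}dt\le2$, and Hölder's inequality gives $E|Q(z)|^{-q}\le2|c|^{-q}$.

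For $a\ne0$, $|a^Tv(x)|$ is the modulus of a polynomial of degree at most $l$ in each of the variables $\exp(\mathrm i\pi x^{(j)})$. By Parseval's identity, some coefficient has modulus at least $(l+1)^{-s/2}|a|$. Applying the last bound in one variable at a time,

$$E|a^Tv(x_1)|^{-q}\le2^s(l+1)^{s/(4l)}|a|^{-q}\le3^s|a|^{-q}.$$

Put $p=qn$. Independence and the inequality between arithmetic and geometric means yield

$$E\|a^Tv\|_n^{-p}\le3^{sn}|a|^{-p}. \tag{6}$$

Let $n\ge N\ge4$. Every hyperplane through the origin has probability zero for $v(x_1)$, so $\lambda>0$ almost surely. Since $|v|^2\le K$, we have $\lambda\le K/N$, and so $\rho=\sqrt{\lambda/K}\le1/2$. The ball of radius $\rho$ about a unit eigenvector for $\lambda$ lies in the shell $1/2\le|a|\le3/2$. On this ball $\|a^Tv\|_n\le\sqrt\lambda+\rho\sqrt K=2\sqrt\lambda$. Integrating (6) over the shell and dividing by the volume of the unit ball, we get

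$$E\big[\rho^N(2\sqrt\lambda)^{-p}\big]\le(3/2)^N2^p3^{sn}.$$

With $\gamma=(p-N)/2$, this reads $E\lambda^{-\gamma}\le(3\sqrt K/2)^N4^p3^{sn}$. By (3) and $l\le N$, eventually $\gamma\ge p/4\ge N/2\ge2$. Hence

$$(E\lambda^{-2})^{1/2}\le(E\lambda^{-\gamma})^{1/\gamma}\le\tfrac94K\cdot4^4\cdot3^{8sl}\le e^{CN},$$

with $C$ depending only on $s$. The Cauchy–Schwarz inequality, (4) and (3) now give

$$E\lambda^{-1}\le2+e^{CN}P(\lambda\le1/2)^{1/2}=2+o(1).$$

The same bound holds for the eigenvalue $\lambda'$ computed from $x_2,\dots,x_n$ with the same $N$. This eigenvalue is independent of $x_1$, and $n\lambda\ge(n-1)\lambda'$. Let $g$ be the projection of $m$ onto $H_N$. By symmetry, for large $n$,

$$E\big[\lambda^{-1}\|m-g\|_n^2\big]=E\big[\lambda^{-1}(m-g)^2(x_1)\big]\le\frac n{n-1}\,d_N^2\,E(1/\lambda')\le3d_N^2.$$

It remains to take expectations in (5). ∎

**Larger nets.** Approach C) covers more net sizes than (3). This extension, too, can be obtained directly. We use the trace exponential of [1] and compare two eigenbases, as in the generalized Klein and mean value trace inequalities (see [8, Section 3.4]).

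**Proposition 3** *Assume R1)–R3), and now let $K=\sup_x|v(x)|^2$. If $N\to\infty$ and $(K/n)\log n\to0$, then $R_n\to0$ with probability one for every $m\in L_2(\mathcal X)$.*

**Proof.** Let $A$ be symmetric, $|u|^2\le1/2$ and $A'=A+uu^T$. Let $(\alpha_j,e_j)$ and $(\beta_k,f_k)$ be orthonormal eigensystems of $A$ and $A'$. Put $c_{jk}=e_j^Tf_k$ and $h_{jk}=\beta_k-\alpha_j$. Then $c_{jk}h_{jk}=(e_j^Tu)(f_k^Tu)$. Consequently the array $c_{jk}^2(h_{jk}-h_{jk}^2)$ has row sums $(1-|u|^2)(e_j^Tu)^2$ and column sums $(1-|u|^2)(f_k^Tu)^2$. Since $\tanh h\ge h-h^2$ for all real $h$,

$$\operatorname{tr}e^{-2A}-\operatorname{tr}e^{-2A'}=\sum_{j,k}c_{jk}^2\big(e^{-2\alpha_j}+e^{-2\beta_k}\big)\tanh h_{jk}\ge\tfrac12u^Te^{-2A}u.$$

Start from $A=0$ and use successively $u=v(x_i)/\sqrt{2K}$, for which $Euu^T=I/(2K)$. By independence, $E\operatorname{tr}e^{-nG/K}\le N(1-1/(4K))^n$. Markov's inequality gives

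$$P(\lambda\le1/8)\le Ne^{-n/(8K)}.$$

These bounds are summable, because $N=E|v(x_1)|^2\le K=o(n/\log n)$. The Borel–Cantelli lemma and Step 2, with $1/8$ in place of $1/2$, finish the proof. ∎

For uniformly bounded systems the growth condition becomes $(N/n)\log n\to0$. The Legendre polynomials used in the simulations of [13] violate R4). For them $K=N^2$ (see [2]), and the condition is $(N^2/n)\log n\to0$. For a survey of least squares recovery from samples, see [7].
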